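\documentclass[12pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\lopt}{\lambda_{\mathrm{opt}}}
\newcommand{\Lopt}{\Lambda_{\mathrm{opt}}}

\begin{document}

\title{Factorizations of the Optimal Multivariate Lag-Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gabr-Rao optimal lag-window is known not to be a product of univariate lag-windows. We ask whether it, or Berg's extension of it to $k^{\text{th}}$-order spectra, is a product of any lag-windows with nonnegative kernels. It is a product of two such windows if and only if $k\le3$. The optimal estimate is a nontrivial frequency average of another such lag-window estimate if and only if $k\le4$. For $k\ge6$ the optimal kernel has no nontrivial convolution factorization at all. In particular, the spherical Epanechnikov distribution is decomposable in dimensions one, two and three, and indecomposable in dimension five and above.
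\end{abstract}

\section{Introduction}

Lag-windows for higher-order spectra are commonly built by multiplying simpler windows together; cf.\ \cite{Sasaki,Rao}. Berg \cite{Berg} proved that the optimal bivariate window of Gabr and Rao is not of the customary form $f(x)f(y)f(x-y)$, and he extended the optimal kernel to every order $k$. His theorem rules out factors of one shape. It leaves open whether the optimal window has factors of some other shape, that is, whether optimal smoothing can be carried out in two stages.

The answer depends on the order. The Gabr-Rao window does factor, in infinitely many ways, into two lag-windows with nonnegative kernels and all the required symmetries. The window is a Bessel function, and one factor is obtained by keeping every $m^{\text{th}}$ zero. The same recipe works for the trispectrum, but there the two factors can never both be square integrable. From $k=5$ on no factor is a lag-window, and from $k=6$ on there are no factors.

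Multiplying lag-windows convolves their kernels, so the problem belongs to the arithmetic of probability laws. The use of entire functions in that subject is classical \cite{LO}. The model for our construction is the uniform law on an interval, whose factors were determined by Lewis \cite{Lewis}. There the zeros are equally spaced and positivity of the factors is evident. Here the zeros are not equally spaced, and positivity is the main difficulty.

The closest earlier work I know of is Kudina's \cite{Kudina} on radially symmetric laws. I have not been able to consult it. As I recall it, it treats powers of $1-|\omega|^2$ on a ball, proving indecomposability when the exponent is small compared with the dimension and decomposability when it is large. I therefore claim no priority for Theorem 1, for the case $k=2$, or for indecomposability at large $k$. The contribution is the transition between the two regimes: the factorizations for $k=3,4$, the exact thresholds, and the results for $k=5,6$.

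Section 2 poses the questions and shows that every factor is determined by a set of Bessel zeros. Section 3 constructs the factorizations, and Section 4 shows that they cannot be extended to higher orders. Section 5 considers factors that need not be square integrable, and Section 6 returns to the bivariate window.

\section{Lag-Windows and Their Factors}

Let $k\ge2$ and $d=k-1$. For a measure $\mu$ on $\bR^d$ write $\hat\mu(x)=\int e^{ix\cdot\omega}\,d\mu(\omega)$. As in \cite{Berg}, a lag-window $\lambda$ must satisfy
\begin{itemize}
\item[(a)] $\lambda(0)=1$;
\item[(b)] $\lambda\in L_2(\bR^d)$;
\item[(c)] $\lambda$ has the $S_k$ symmetries of the auto-cumulant function.
\end{itemize}
Throughout, \emph{lag-windows are also required to have nonnegative kernels}, so $\lambda=\hat\mu$ for a probability measure $\mu$. This is the class in which the optimal kernel is optimal. Up to bandwidth, that kernel is
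\[
\Lopt(\omega)=\alpha\,(1-Q(\omega))^+,\qquad Q(\omega)=\sum_i\omega_i^2+\sum_{i<j}\omega_i\omega_j ,
\]
where $\alpha$ normalizes the integral. Its lag-window is denoted by $\lopt$. The form $Q$ is positive definite and invariant under the symmetries. We change coordinates so that $Q(\omega)=|\omega|^2$. The symmetries then become orthogonal maps, and every radial function satisfies (c).

A \emph{factorization} is an identity $\Lopt=\mu_1*\cdots*\mu_N$, $N\ge2$, in which the $\mu_i$ are probability measures other than point masses. Both $\mu_i$ and $\hat\mu_i$ will be called factors. If $\lopt=\lambda_1\hat\mu$ with $\lambda_1$ a lag-window, then the two spectral estimates with bandwidth $M$ are related by
\[
\hat f_{\mathrm{opt}}(\omega)=\int \hat f_1(\omega-\xi/M)\,d\mu(\xi).
\]
So there are two questions to ask.
\begin{itemize}
\item[---] Is $\lopt$ a product of two lag-windows?
\item[---] Is the optimal estimate an average of another lag-window estimate? That is, does some factorization have a lag-window among its factors?
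\end{itemize}

We collect the facts on Bessel functions that will be used; see \cite{Watson}. The uniform law on the unit sphere of $\bR^d$ has transform $\Omega_d(|x|)$, where
\[
\Omega_d(z)=\Gamma(d/2)\,(2/z)^{d/2-1}J_{d/2-1}(z).
\]
Thus $\Omega_1=\cos$, $\Omega_2=J_0$ and $\Omega_3(z)=\sin z/z$. We have
\begin{equation}\label{rec}
\Omega_d'(z)=-\frac zd\,\Omega_{d+2}(z),\qquad
\Omega_{d+2}(z)-\Omega_d(z)=\frac{z^2}{d(d+2)}\,\Omega_{d+4}(z),
\end{equation}
and, for $\operatorname{Re}z\ge0$ and $|z|\ge1$,
\begin{equation}\label{asy}
\Omega_d(z)=c_d\,z^{-(d-1)/2}\Big(\cos\big(z-\tfrac{(d-1)\pi}4\big)+O\big(e^{|\operatorname{Im}z|}/|z|\big)\Big),
\end{equation}
where $c_d>0$ and $c_{d+2}=d\,c_d$. In particular $\Omega_d(iy)\sim\frac12c_d\,y^{-(d-1)/2}e^y$ as $y\to\infty$.

The optimal window is $\lopt(x)=F(|x|)$, where
\[
F(z)=\Omega_{d+4}(z)=\prod_{n\ge1}\big(1-z^2/j_n^2\big).
\]
The zeros $0<j_1<j_2<\cdots$ are simple and obey McMahon's expansion
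\begin{equation}\label{mcm}
j_n=\beta_n-\frac{\kappa}{2\beta_n}+O(n^{-3}),\qquad
\beta_n=\pi(n+\delta),\quad \delta=\frac{d+1}4,\quad \kappa=\frac{(d+1)(d+3)}4 .
\end{equation}
For $S\subset\bN=\{1,2,\dots\}$ put $F_S(z)=\prod_{n\in S}(1-z^2/j_n^2)$.

The support of a convolution of probability measures is the closure of the sum of their supports. Hence all factors have compact support. Their means add up to zero, so we may and do translate each to have mean zero. The \emph{radius} of a factor is the maximum of $|\omega|$ on its support.

\begin{theorem}
For every factorization there is a partition $S_1,\dots,S_N$ of $\bN$ such that $\hat\mu_i(x)=F_{S_i}(|x|)$. The radii of the factors add up to one.
\end{theorem}

\begin{proof}
Fix a unit vector $e$. The functions $z\mapsto\hat\mu_i(ze)$ are entire of exponential type, and their product is $F$. So each of $\pm j_n$ is a simple zero of exactly one of them, and they have no other zeros. The zeros $j_n$ and $-j_n$ belong to the same factor because $\hat\mu_i(-x)=\overline{\hat\mu_i(x)}$. By Hadamard's theorem $\hat\mu_i(ze)=e^{cz}F_{S_i(e)}(z)$, and $c=0$ since the mean is zero.

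For fixed $n$, the sets $\{e:\hat\mu_i(j_ne)=0\}$ are closed and symmetric, and they partition the unit sphere. The sphere is connected or consists of two antipodal points, so $S_i(e)$ does not depend on $e$. Thus the $\mu_i$ are spherically symmetric, and therefore their radii add.
\end{proof}

\begin{corollary}
Every factor satisfies (c), so it is a lag-window exactly when its measure has a square integrable density. For $k\ge3$, no factor is a function of a single linear form in the lags.
\end{corollary}

\section{The Cases $k=2,3,4$}

In this section $d\le3$ and $m$ is a large odd integer. The positive constants $c$, $C$ and all implied constants are independent of $m$, of $n$ and of the variables. We split $F=AB$ with
\[
A=F_{m\bN},\qquad B=F_{\bN\setminus m\bN}.
\]
Write the positive zeros of $A$ as $a_n=j_{mn}=\pi m\,t_n$, and put
\[
\eta=\delta/m,\qquad s_n=n+\eta,\qquad \kappa_m=\kappa/(\pi m)^2 .
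\]
By \eqref{mcm},
\begin{equation}\label{tn}
t_n=s_n-\frac{\kappa_m}{2s_n}+O(m^{-4}n^{-3}),\qquad t_n^2=s_n^2-\kappa_m+O(m^{-4}n^{-2}).
\end{equation}
So $G(t)=A(\pi mt)=\prod(1-t^2/t_n^2)$ is a perturbation of
\[
G_0(t)=\prod_{n\ge1}\big(1-t^2/s_n^2\big)=\frac{\Gamma(1+\eta)^2}{\Gamma(1+\eta+t)\,\Gamma(1+\eta-t)} .
\]
Precisely,
\begin{equation}\label{ratio}
\frac{G(t)}{G_0(t)}=\Pi\prod_{n\ge1}\frac{t_n^2-t^2}{s_n^2-t^2},\qquad \Pi=\prod_{n\ge1}\frac{s_n^2}{t_n^2}=1+O(m^{-2}).
\end{equation}
Outside the discs of radius $1/4$ about the points $\pm s_n$, the sum $\sum|s_n^2-t^2|^{-1}$ is bounded, so $G/G_0=1+O(m^{-2})$ there. The reflection formula and Stirling's formula give
\begin{equation}\label{size}
|G(t)|\asymp(1+|t|)^{-1-2\eta}e^{\pi|\operatorname{Im}t|}\qquad\text{outside these discs.}
\end{equation}
By the maximum principle, the upper bound holds inside them too.

\begin{theorem}
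Let $k\le4$. For all large odd $m$, $A(|x|)$ is the transform of a probability measure of radius $1/m$. If $k\le3$, it is a lag-window.
\end{theorem}

\begin{proof}
By \eqref{size} and the Paley-Wiener theorem,
\[
G(t)=\int_0^{2\pi}e^{it(x-\pi)}P(x)\,dx,
\]
where $P$ is real and continuous, $P(0)=0$ and $P(2\pi-x)=P(x)$. By Cauchy's beta integral, $G_0$ corresponds in the same way to the probability density $P_0$ proportional to $\sin^{2\eta}(x/2)$. We will show that $P$ increases on $[0,\pi]$.

Extend $P$ and $P_0$ by zero. Their Laplace transforms are $e^{-\pi y}G(iy)$ and $e^{-\pi y}G_0(iy)$. For $x>0$ define
\[
h(x)=2\sum_n\frac{\cos s_nx-\cos t_nx}{x}=-2\sum_n\int_{t_n}^{s_n}\sin vx\,dv .
\]
Taylor expansion about $v=s_n$, together with \eqref{tn}, gives
\[
h(x)=-\kappa_m\sum_n\frac{\sin s_nx}{s_n}+\frac{\kappa_m^2x}4\sum_n\frac{\cos s_nx}{s_n^2}+h_1(x),\qquad |h_1|+|h_1'|\le Cm^{-4}(1+x^2).
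\]
The first series converges in $L_2$, with bounded norm, on every interval of length $2\pi$. On $(0,2\pi)$ its derivative is
\[
-\frac{\sin((\eta+\frac12)x)}{2\sin(x/2)},
\]
which is bounded on $(0,4]$. The derivative of the second series is minus the first. Hence the series for $h$ converges in $L_1(e^{-x}dx)$, and $|h|+|h'|\le Cm^{-2}$ on $(0,4]$.

Termwise integration shows that for $y\ge1$ the Laplace transform of $h$ is
\[
\sum_n\log\frac{y^2+t_n^2}{y^2+s_n^2}.
\]
So \eqref{ratio} says that
\[
P=\Pi\,(P_0+P_0*q),\qquad q=\sum_{l\ge1}\frac{h^{*l}}{l!},
\]
with convolution on the half-line. Since $(h*g)'=h(0+)g+h'*g$, we also have $|q|+|q'|\le Cm^{-2}$ on $(0,4]$.

It follows that $P$ is continuously differentiable on $(0,4)$, with
\[
P'=\Pi\,(P_0'+D),\qquad D=P_0'*q=O(m^{-2}).
\]
On $[\pi/2,\pi]$ we have $D'=q(0+)P_0'+P_0'*q'=O(m^{-2})$. Also $D(\pi)=0$, because $P$ and $P_0$ are both symmetric about $\pi$. Therefore $|D(x)|\le Cm^{-2}(\pi-x)$ on $(0,\pi)$. On the same interval
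\[
P_0'(x)\ge c\,\eta\cos(x/2)\sin^{2\eta-1}(x/2)\ge c\,m^{-1}(\pi-x).
\]
So $P'>0$ there when $m$ is large.

Thus $P(\pi+\cdot)$ is a symmetric unimodal density, and hence a mixture of uniform densities on intervals $[-u,u]$. This makes $G(t)$ a mixture of the functions $\Omega_3(ut)$, with $u$ ranging up to $\pi$. So $A(|x|)$ is the transform of a probability measure of radius $1/m$ on $\bR^3$ and, by projection, on $\bR^d$. By \eqref{size} it is square integrable when $2+4\eta>d$, which holds for $d\le2$.
\end{proof}

We turn to the other factor. By \eqref{asy}, \eqref{size} and the maximum principle,
\[
|B(z)|\le C_m(1+|z|)^{2\eta-(d+1)/2}\,e^{(1-1/m)|\operatorname{Im}z|},
\]
with $C_m$ depending on $m$. Since $4\eta<1$, the function $B(|x|)$ lies in $L_2(\bR^d)$. By Paley-Wiener it is the transform of a real square integrable function $\alpha\,b(|\omega|)$, with $b(r)=0$ for $r>1-1/m$.

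There is an explicit series for $b$. Write $r=|\omega|$ and $p=(1-r^2)^+$, and let $a$ be a positive zero of $F$. By \eqref{rec}, $\Omega_d(a)=\Omega_{d+2}(a)$. This number is not zero, because $\Omega_{d+2}'(a)=0$ and the zeros of $\Omega_{d+2}$ are simple. Put
\begin{equation}\label{va}
v_a=\frac{2d}{a^2}\Big(\frac{\Omega_d(ar)}{\Omega_d(a)}-1\Big)\quad(r\le1),\qquad v_a=0\quad(r>1).
\end{equation}
Both $p$ and $v_a$ vanish at $r=1$ with inner derivative $-2$, so $p-v_a$ is continuously differentiable. Direct calculation gives $\Delta(p-v_a)=a^2v_a$. With $z=|x|$, it follows that
\begin{equation}\label{vhat}
\hat v_a=\frac{z^2}{z^2-a^2}\,\hat p,\qquad \hat p-\hat v_a=\frac{\hat p}{1-z^2/a^2}.
\end{equation}
These two identities hold in every dimension.

Next integrate $1/\big(A(\zeta)\,\zeta\,(\zeta^2-z^2)\big)$ over the circles $|\zeta|=\pi m(s_n+\frac12)$. The integrals tend to zero by \eqref{size}, and the residue theorem gives
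\[
\frac1{A(z)}=1+\sum_n\frac{2}{a_nA'(a_n)}\,\frac{z^2}{z^2-a_n^2}.
\]
Multiplying by $\hat p$, we obtain
\begin{equation}\label{series}
b=p+\sum_n\frac{2\,v_{a_n}}{a_nA'(a_n)} .
\end{equation}
To justify this, note that $|F|,|F'|\le1$ on the real line, so $|z^2F(z)/(z^2-a_n^2)|\le4(1+z)^3/a_n^2$. With \eqref{coef} below, this shows that \eqref{series} converges in the sense of distributions. The proof below also exhibits the series as a trigonometric series with coefficients decreasing to zero, plus absolutely convergent terms. So it converges locally uniformly on $\{0<r<1:\ mr\notin2\bZ\}$, and \eqref{series} holds almost everywhere.

\begin{theorem}
Let $k\le4$. For all large odd $m$ we have $b\ge0$, so that $B(|x|)$ is a lag-window.
\end{theorem}

\begin{proof}
\emph{The coefficients.} By \eqref{tn},
\[
\frac{t_nG'(t_n)}{s_nG_0'(s_n)}=\Pi\,\frac{t_n^2}{s_n^2}\prod_{l\ne n}\frac{t_l^2-t_n^2}{s_l^2-s_n^2}=\Pi\Big(1+O\Big(\frac1{mn}\Big)\Big),
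\]
because the $l^{\text{th}}$ factor is $1+O\big(m^{-4}(l^{-2}+n^{-2})/|l^2-n^2|\big)$. Also
\[
G_0'(s_n)=(-1)^n\,\frac{(n-1)!\,\Gamma(1+\eta)^2}{\Gamma(n+1+2\eta)}.
\]
Define
\[
g_n=\frac{\Gamma(n+2\eta)}{\Gamma(1+2\eta)\,n!}=O(n^{2\eta-1}),\qquad\text{so that}\qquad \sum_{n\ge1}g_n\zeta^n=\frac{(1-\zeta)^{-2\eta}-1}{2\eta}.
\]
Since $a_nA'(a_n)=t_nG'(t_n)$, we get
\begin{equation}\label{coef}
\frac1{a_nA'(a_n)}=(-1)^n\gamma\,n\,g_n\Big(1+O\Big(\frac1{mn}\Big)\Big),\qquad \gamma=\frac{\Gamma(1+2\eta)}{\Pi\,\Gamma(1+\eta)^2}=1+O(1/m).
\end{equation}
Because $m$ is odd, \eqref{asy} and \eqref{mcm} give
\[
\Omega_d(a_n)=\Omega_{d+2}(a_n)=(-1)^n\,d\,c_d\,a_n^{-(d+1)/2}\Big(1+O\Big(\frac1{mn}\Big)\Big).
\]
Let $W(z)=z^{(d-1)/2}\Omega_d(z)/c_d$, which is bounded for $z>0$. Substitution in \eqref{series} yields
\begin{equation}\label{b}
b(r)=1-r^2+\frac{4\gamma}{\pi m}\,r^{-(d-1)/2}\big(\Sigma+O(1/m)\big),\qquad \Sigma=\sum_ng_nW(a_nr).
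\end{equation}
The constant terms of the $v_{a_n}$ contribute $O(m^{-2})$ and have been absorbed in the error.

\medskip
\emph{Summing the series.} Let $0<r<1-1/m$, and write
\[
\theta=\pi mr=2\pi l+\tau,\qquad 0<\tau<2\pi,\qquad 0\le l\le(m-3)/2 .
\]
This omits only finitely many values of $r$. We have $a_nr=s_n\theta+O(1/(mn))$. Moreover $W(z)=\cos(z-(d-1)\pi/4)$, exactly if $d=1,3$ and up to $O(1/z)$ if $d=2$. Hence $\Sigma=T+O(1/m)$, with a further error $O(1/\theta)$ when $d=2$, where
\[
T=\sum_ng_n\cos(n\theta+\phi),\qquad \phi=\eta\theta-\frac{(d-1)\pi}4 .
\]
Since $1-e^{i\tau}=2\sin(\tau/2)\,e^{i(\tau-\pi)/2}$, the generating function of the $g_n$ gives
\[
T=\frac{e^{2\eta L}\cos\phi_l-\cos\phi}{2\eta},
\]
where
\[
L=-\log\big(2\sin(\tau/2)\big)\ge-\log2,\qquad \phi_l=\phi+\eta(\pi-\tau)=(2l+1)\pi\eta-\frac{(d-1)\pi}4 .
\]
Now $-(d-1)\pi/4<\phi_l<\pi/2$, so $\cos\phi_l>0$ because $d\le3$. This is the key point: every singularity of $b$ points upward. Using $e^{2\eta L}\ge1+2\eta L$, we obtain
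\begin{equation}\label{T}
T\ge L\cos\phi_l+V,\qquad V=\frac{\cos\phi_l-\cos\phi}{2\eta},\qquad |V|\le\frac{|\pi-\tau|}2 .
\end{equation}
In particular $T\ge-3$.

\medskip
\emph{The range $r\ge1/2$.} Put $x=1-r>1/m$. Then $\phi=\pi/2-\pi\delta x$, so $\cos\phi_l\le Cx$. Also $\gamma r^{-(d-1)/2}=1+O(x)$. By \eqref{b} and \eqref{T},
\[
b(r)\ge\frac{3x}2+\frac{4V}{\pi m}-\frac{Cx}m .
\]
If $x\ge2/m$, then $4V/(\pi m)\ge-2/m\ge-x$. If $x<2/m$, then $\tau>\pi$, so $0<\phi_l<\phi<\pi/2$ and $V>0$. In both cases $b(r)>0$ for large $m$.

\medskip
\emph{The range $r<1/2$ for $d=1$.} Here $b(r)\ge3/4-C/m$.

\medskip
\emph{The range $r<1/2$ for $d=2$.} First suppose $\theta\le1$, and put $\sigma=\frac12+2\eta\le0.6$. We have
\[
\Gamma(1+2\eta)\,g_nt_n^{1/2}=\frac{\Gamma(n+\sigma)}{n!}+O(n^{\sigma-2}),\qquad J_0(t_n\theta)=J_0(s_n\theta)+O(1/n).
\]
Therefore
\[
\Sigma=\frac{\theta^{1/2}}{c_2\,\Gamma(1+2\eta)}\Big(\sum_{n\ge1}\frac{\Gamma(n+\sigma)}{n!}J_0(s_n\theta)+O(1)\Big).
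\]
For $0<u\le\theta$, the binomial series gives
\[
\sum_{n\ge1}\frac{\Gamma(n+\sigma)}{n!}\cos s_nu
=\Gamma(\sigma)\bigg(\frac{\cos(\sigma\pi/2-u/4)}{(2\sin(u/2))^{\sigma}}-\cos\eta u\bigg)\ge c\,\theta^{-1/2}-C .
\]
The partial sums are $O(u^{-\sigma})$ by summation by parts. So we may use $J_0(z)=\frac2\pi\int_0^{\pi/2}\cos(z\sin v)\,dv$ and integrate termwise, which gives $\Sigma\ge c-C\theta^{1/2}$. By \eqref{b}, there is a $\theta_0>0$, independent of $m$, such that $b(r)>0$ for $\theta\le\theta_0$ and large $m$. For $\theta\ge\theta_0$ we have $\Sigma\ge-C$, and so $b(r)\ge3/4-Cm^{-1/2}$.

\medskip
\emph{The range $r<1/2$ for $d=3$.} Now $\eta=1/m$ and
\[
b(r)=1-r^2+\frac{4\gamma}\theta\big(T+O(1/m)\big),\qquad \cos\phi_l=\sin\frac{(2l+1)\pi}m\le\frac{\theta+\pi}m .
\]
If $\theta\le1$, then $L\ge0$ and $V=(\pi-\theta)/2+O(m^{-2})\ge1$, so $b(r)>0$. If $\theta\ge1$, then
\[
b(r)\ge1-r^2+\frac{4V}\theta+\frac{4\gamma}\theta\,L^+\cos\phi_l-\frac Cm .
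\]
For $\theta\ge3\pi$ this is at least $\frac34-\frac23-C/m$. For $\theta\in[1,\pi]\cup(2\pi,3\pi]$ we have $-\pi/2<\phi\le\phi_l<0$, so $V\ge0$ and again $b(r)>0$.

There remains $\theta=2\pi-u$ with $0<u<\pi$. Here $r^2=O(m^{-2})$ and
\[
1+\frac{4V}\theta\ge1-\frac{2(\theta-\pi)}\theta\ge\frac u{2\pi}.
\]
This bound vanishes as $u\to0$, so the logarithmic term is needed. We have $L\ge\log(1/u)$ and $4\gamma\sin(\pi/m)/\theta\ge1/m$. Therefore
\[
b(r)\ge\frac u{2\pi}+\frac1m\log\frac1u-\frac Cm\ge\frac1m\Big(1+\log\frac m{2\pi}-C\Big),
\]
which is positive for large $m$.
\end{proof}

\section{The General Case}

The obstruction in higher orders lies at the rim of the kernel. A spherically symmetric measure gives little mass to a small cap of its supporting ball, and convolution compounds the effect. The optimal kernel vanishes only to first order at its rim, so it has room for only a few factors. We measure the mass of caps by the growth of the transform along the imaginary axis.

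\begin{theorem}
Suppose a factorization has $N$ factors, of which $\ell$ are lag-windows. Then
\[
N(k-2)+\ell\le k+2,
\]
and the inequality is strict if $\ell\ge1$.
\end{theorem}

\begin{proof}
Let $\mu$ be a factor of radius $R>0$, with transform $F_S(|x|)$. By spherical symmetry,
\[
F_S(iy)=\int\Omega_d(iy|\omega|)\,d\mu(\omega).
\]
Put $E(y)=y^{(d-1)/2}e^{-Ry}F_S(iy)$. The region $|\omega|\le R/2$ makes an exponentially small contribution to $E(y)$. So by \eqref{asy} and dominated convergence,
\begin{equation}\label{lim}
E(y)\longrightarrow\tfrac12c_d\,R^{-(d-1)/2}\,\mu\{|\omega|=R\}\qquad(y\to\infty).
\end{equation}
Suppose $\mu$ has a square integrable density $K(|\omega|)$. For each $0<\varepsilon<R/2$ we have, up to an exponentially small term,
\[
E(y)\le C\int_{R-\varepsilon}^RK(r)\,e^{-y(R-r)}\,dr\le Cy^{-1/2}\Big(\int_{R-\varepsilon}^RK(r)^2\,dr\Big)^{1/2},
\]
with $C$ independent of $\varepsilon$. Hence $E(y)=o(y^{-1/2})$.

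Multiply these estimates over the factors. The radii add up to one, so
\[
e^{-y}F(iy)=O\big(y^{-(N(d-1)+\ell)/2}\big),
\]
with $o$ in place of $O$ if $\ell\ge1$. But $e^{-y}F(iy)\asymp y^{-(d+3)/2}$.
\end{proof}

Any factorization can be grouped into two factors while leaving a chosen one alone. For $N=2$ the inequality reads $k+\ell\le6$. Together with Theorems 2 and 3, this answers both questions of Section 2.

\begin{corollary}
The window $\lopt$ is a product of two lag-windows if and only if $k\le3$. It has a factorization in which some factor is a lag-window if and only if $k\le4$.
\end{corollary}

\section{The Cases $k=5$ and $k=6$}

If condition (b) is dropped for both factors, Theorem 4 still excludes $k\ge7$. At $k=6$ it holds with equality, and a finer argument is needed. We show that the zeros must be shared periodically, and then compare the next terms of the asymptotic expansions. The step that produces periodicity adapts Szeg\H{o}'s argument for power series with finitely many distinct coefficients \cite{Szego}; see also \cite{DS}.

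\begin{theorem}
For $k=6$ there is no factorization.
\end{theorem}

\begin{proof}
Here $d=5$, $\delta=3/2$ and $\kappa=12$. Suppose $\Lopt=\mu_1*\mu_2$, with radii $R_1\ge1/2\ge R_2>0$. Let $\nu_i$ be the law of $|\omega|$ under $\mu_i$. The product of the two limits \eqref{lim} is $\lim y^4e^{-y}F(iy)>0$, so each $\nu_i$ has an atom at $R_i$. Write $R=R_1$ and $S=S_1$.

\medskip
\emph{Regularity near the rim.} Let $P_i$ be the law of $R_i-\omega_1$ under $\mu_i$, and fix $0<x_0<R_2$. On $[0,x_0]$ it has the density
\[
P_i(x)=\int_{(R_i-x,R_i]}\frac{3\,\big(r^2-(R_i-x)^2\big)}{4r^3}\,d\nu_i(r).
\]
Thus $P_i'(x)=\frac32(R_i-x)M_i(x)$, where $M_i(x)=\int_{(R_i-x,R_i]}r^{-3}\,d\nu_i$ is nondecreasing and jumps at $0$. So on $[0,x_0]$ the distribution $P_i''$ is a bounded function plus the positive measure $N_i=\frac32(R_i-x)\,dM_i$, which has an atom at $0$.

The density of $P_1*P_2$ is proportional to $x^3(2-x)^3$. Hence on $[0,x_0]$ the measure $P_1''*P_2''$ is a point mass at $0$ plus a bounded function, and the same is then true of $N_1*N_2$. Since $N_1*N_2\ge N_2(\{0\})N_1$, it is true of $N_1$ as well. We conclude that $P_1''$ is a mass $w>0$ at $0$ plus a bounded function $u$.

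Now let
\[
H(x)=R-2\sum_{n\in S}\frac{\sin j_nx}{j_n}.
\]
By \eqref{mcm}, the series converges in $L_1(e^{-x}dx)$. The Laplace transform of $P_1$ is $\Phi(y)=e^{-Ry}F_S(iy)$, and that of $H$ is $-\Phi'(y)/(y\Phi(y))$. Therefore $(P_1*H)(x)=\int_0^xt\,dP_1(t)$. Differentiating twice on $[0,x_0]$ gives
\[
wH+u*H=P_1+xP_1'=:f.
\]
The function $f$ is Lipschitz and vanishes at $0$. Solving this Volterra equation by iteration gives $H=f/w+\tilde u*f$ with $\tilde u$ bounded, so $H$ is Lipschitz. Thus the distribution $\sum_{n\in S}\cos j_nx$ is a bounded function on $(0,x_0)$.

\medskip
\emph{Periodicity.} On this interval
\[
\cos j_nx-\cos\beta_nx=(\beta_n-j_n)\,x\sin\beta_nx+O(n^{-2}).
\]
Hence $\sum_{n\in S}\cos\pi(n+\frac32)x$ is square integrable there. For $l\in\bZ$, put $\epsilon_l=1$ if $|l+\frac12|-\frac32\in S$, and $\epsilon_l=0$ otherwise. We have shown that the distribution $Z=\sum_l\epsilon_le^{il\vartheta}$ is square integrable on an arc of the unit circle.

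Choose a smooth function $\chi$, supported in this arc and equal to one on an open subarc $I$. By Runge's theorem applied to $1/\zeta$, there is a polynomial $q$ with $q(0)=1$ and $|q|\le1/2$ on the circle outside $I$. As $J\to\infty$, $q^J(1-\chi)$ tends to zero in $C^2$. Fix $J$ so that its Fourier coefficients have absolute sum less than $1/4$. In
\[
q^JZ=q^J\chi Z+q^J(1-\chi)Z,
\]
the coefficients of the first term tend to zero, and those of the second are less than $1/4$ in modulus. So for large $l$ the $l^{\text{th}}$ coefficient of $q^JZ$ has modulus less than $1/2$.

That coefficient is $\epsilon_l$ plus a fixed linear combination of the preceding $J\deg q$ terms. Since $\epsilon_l\in\{0,1\}$, those terms determine $\epsilon_l$. There are finitely many possible blocks of that length, so $S$ is eventually periodic.

\medskip
\emph{The second term.} We now know that $S$ is a disjoint union of a finite set and finitely many arithmetic progressions. Put $Y=\sqrt{y^2-12}$. Since $j_n^2=\beta_n^2-12+O(n^{-2})$, the product $\prod(1+y^2/j_n^2)$ over a progression of step $\varrho$ equals
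\[
\text{const}\cdot\prod\Big(1+\frac{Y^2}{\beta_n^2}\Big)\big(1+O(y^{-2})\big)
=\frac{\text{const}}{|\Gamma(s+iY/(\pi\varrho))|^{2}}\big(1+O(y^{-2})\big)
\]
for some $s>0$. By Stirling's formula, $|\Gamma(s+iv)|^2=2\pi v^{2s-1}e^{-\pi v}(1+O(v^{-2}))$. Multiplying over $S$ gives $F_S(iy)=\text{const}\cdot y^{-e_1}e^{e_2Y}(1+O(y^{-2}))$ for some real $e_1,e_2$. The three constants are identified by \eqref{lim}. Since $Y=y-6/y+O(y^{-3})$, we get
\[
F_S(iy)=\frac{3\nu_1(\{R\})}{2R^2y^2}\,e^{Ry}\Big(1-\frac{6R}y+O(y^{-2})\Big).
\]
On the other hand, $\Omega_5(iy)=3(y\cosh y-\sinh y)/y^3$, so positivity of $\nu_1$ gives
\[
F_S(iy)\ge\nu_1(\{R\})\,\Omega_5(iRy)\ge\frac{3\nu_1(\{R\})}{2R^2y^2}\,e^{Ry}\Big(1-\frac1{Ry}\Big).
\]
Hence $6R^2\le1$, which contradicts $R\ge1/2$.
\end{proof}

At $k=5$ the rim leaves some room, but there is an obstruction at the center. Removing a distant zero $a$ from $F$ subtracts the spherical wave $v_a$ from the kernel. For $d\ge4$ this wave focuses to a large value at the origin.

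\begin{theorem}
For $k=5$ there is a constant $c>0$ such that every factor in every factorization has radius at least $c$.
\end{theorem}

\begin{proof}
Here $d=4$. Let $\Lopt=\mu_1*\mu_2$, where $\mu_1$ has radius $R$ and transform $F_S(|x|)$. Let $a$ be the least positive zero of $F_S$. Since $F_S(z)=\int\cos(z\omega_1)\,d\mu_1$, we have $aR\ge\pi/2$. So it suffices to bound $a$, and we may assume that $a$ is large.

Put $\sigma=\sum_{n\in S}j_n^{-2}$. By \eqref{asy} there is a $z\in[a/2,a]$ with
\[
c\,a^{-7/2}\le|F(z)|\le F_S(z)\le e^{-\sigma z^2}.
\]
Thus $\sigma a^2\le C\log a$. Also $c\,a^{-7/2}e^a\le F(ia)\le e^{\sigma a^2}e^{(1-R)a}$, and therefore
\[
aR\le C\log a .
\]

Let $\psi$ be the distribution with transform $F_S(|x|)/(1-|x|^2/a^2)$. By Paley-Wiener it is supported in the ball of radius $R$. Since $|F_S'|\le R$ on the real line, $|\hat\psi|\le aR$. By \eqref{vhat}, $\mu_2*\psi=\alpha(p-v_a)$.

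Fix a smooth radial probability density on the unit ball, and let $\chi$ be its dilation to radius $1/a\le R$. Then $\psi*\chi$ is supported in the ball of radius $2R$, and it is bounded by $Ca^5R$ by Fourier inversion. The $\mu_2$-measure of that ball is at most $\int_{|\omega|\le3R}\Lopt\le CR^4$. So
\[
\big|\big((p-v_a)*\chi\big)(0)\big|\le C(aR)^5\le C\log^5a .
\]
On the other hand,
\[
\int\Omega_4(a|\omega|)\,\chi\,d\omega=\int\cos(a\omega_1)\,\chi\,d\omega\ge\cos1,\qquad |\Omega_4(a)|=|\Omega_6(a)|\le Ca^{-5/2}.
\]
By \eqref{va}, the same quantity is therefore at least $c\,a^{1/2}-C$. Hence $a$ is bounded.
\end{proof}

\begin{corollary}
The optimal kernel has factors of arbitrarily small radius if and only if $k\le4$. For $k\ge6$ it has no factorization.
\end{corollary}

\section{The Bivariate Window}

In the original coordinates the Gabr-Rao window is $8J_2(z)/z^2$, where $z^2=\frac{4\pi^2}3(x^2-xy+y^2)$; see \cite{Saito,Berg}. Let $j_n$ be the positive zeros of $J_2$. For every large odd $m$,
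\[
\lopt(x,y)=\prod_{m\mid n}\Big(1-\frac{4\pi^2(x^2-xy+y^2)}{3j_n^2}\Big)\cdot\prod_{m\nmid n}\Big(1-\frac{4\pi^2(x^2-xy+y^2)}{3j_n^2}\Big),
\]
and both products are lag-windows with nonnegative kernels. The first kernel is supported on an ellipse $1/m$ times the size of the original one. By \eqref{b}, the second is the original paraboloid with a ripple added, and it has integrable spikes along concentric ellipses.

Some unboundedness is unavoidable. A bounded density gives $E(y)=O(1/y)$ in the proof of Theorem 4. Two bounded kernels would therefore force $e^{-y}F(iy)=O(y^{-3})$, whereas the true order is $y^{-5/2}$. Theorem 4 also shows that the Gabr-Rao window is never a product of three lag-windows.

\section{Conclusions}

The optimal lag-window has no univariate factors when $k\ge3$, but in low orders it has elliptical ones. It is a product of two lag-windows exactly for the spectrum and the bispectrum. The optimal estimate is an average of another lag-window estimate exactly for these two and the trispectrum. From $k=6$ on, the optimal kernel is an indecomposable probability law.

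One case outside the class of lag-windows is not settled here. For $k=5$ we have not excluded a factorization in which neither factor is square integrable and both radii exceed the constant of Theorem 6.

\begin{thebibliography}{99}

\bibitem{Berg} A. Berg, Multivariate lag-windows and group representations, arXiv:math/0612674 (2006).

\bibitem{DS} R. J. Duffin and A. C. Schaeffer, Power series with bounded coefficients, \emph{Amer. J. Math.} 67 (1945).

\bibitem{Kudina} L. S. Kudina, On decompositions of radially symmetric distributions, \emph{Teor. Veroyatnost. i Primenen.} 20 (1975).

\bibitem{Lewis} T. Lewis, The factorization of the rectangular distribution, \emph{J. Appl. Probab.} 4 (1967).

\bibitem{LO} Yu. V. Linnik and I. V. Ostrovskii, \emph{Decomposition of Random Variables and Vectors}, American Mathematical Society, 1977.

\bibitem{Saito} K. Saito and T. Tanaka, Exact analytic expression for Gabr-Rao's optimal bispectral two-dimensional lag window, \emph{J. Nucl. Sci. Technol.} 22 (1985).

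\bibitem{Sasaki} K. Sasaki, T. Sato and Y. Yamashita, Minimum bias windows for bispectral estimation, \emph{J. Sound Vib.} 40 (1975).

\bibitem{Rao} T. Subba Rao and M. M. Gabr, \emph{An Introduction to Bispectral Analysis and Bilinear Time Series Models}, Lecture Notes in Statistics 24, Springer, 1984.

\bibitem{Szego} G. Szeg\H{o}, \"Uber Potenzreihen mit endlich vielen verschiedenen Koeffizienten, \emph{Sitzungsber. Preuss. Akad. Wiss.} (1922).

\bibitem{Watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.

\end{thebibliography}

\end{document}
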